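\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{\bf A Short Proof of Global Convergence for Multilayer-Dynamic Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks observed in several layers and at several times can be clustered by smoothing their eigenspace projection matrices. Huang, Su, Wu, Guo and Zhang proved that their smoothing algorithm, \emph{MuDySC}, converges to the global minimum of its nonconvex objective when the tuning parameters satisfy $2\alpha+\beta<1/(1+2\sqrt2)$. We give a short, self-contained proof. It rests on the observation that the algorithm is projected gradient descent for a convex problem, and it consists of adding two first-order inequalities. No eigenvector perturbation bound, trace maximization principle or fixed-point theorem is needed. The proof covers the larger range $2\alpha+\beta\le 1/2$, and a four-node example shows that $1/2$ is the best constant. The local convergence theorem of the same authors also follows with better constants.
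\end{abstract}

\section{Introduction}\label{sec:intro}

Many relational data sets record several kinds of links among the same units over a number of years. Trade between countries, broken down by product and year, is one example. Such data form a \emph{multilayer-dynamic network}. A single snapshot may be too noisy to reveal its communities, so one pools information from neighboring snapshots. Pooling their leading eigenspaces leads to a nonconvex problem, and it is important to know when an algorithm solves it.

Eigenspace smoothing has been developed in two settings. For dynamic networks, \citet{liu2018} introduced PisCES, with a convergence guarantee for a smoothing parameter $\alpha<1/(2+4\sqrt2)$. \citet{kim2026} adapted it to directed co-clustering and kept the same range of $\alpha$. For collections of dynamic networks, \citet{sapci2023} proposed MuDCoD, which smooths over subjects as well as time, and \citet{huang2026} proposed MuDySC, which smooths over time and layers with parameters $\alpha$ and $\beta$. The main theorem of \citet{huang2026} states that MuDySC converges to the global minimum if $2\alpha+\beta<1/(1+2\sqrt2)\approx0.26$.

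Their proof, the only one we know of, works on the nonconvex set of projection matrices. One lemma uses trace maximization to show that a global minimizer is a fixed point of the update. A second lemma shows that the update is a contraction, by aligning eigenvector bases and applying the Davis--Kahan theorem. The contraction mapping theorem then joins the two. We avoid both lemmas by comparing the iterates with the solution of a convex problem. This gives three results.

\begin{itemize}
\item First, we prove global convergence from the spectral theorem, a dimension count and the Cauchy--Schwarz inequality. Convergence, optimality and uniqueness all come from one estimate, which holds whenever $2\alpha+\beta\le1/2$.
\item Second, we show that the constant $1/2$ cannot be increased.
\item Third, we use the same computation to remove the factor $2\sqrt2$ from the local convergence theorem of \citet{huang2026}.
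\end{itemize}

The ingredients have precedents. The closest is \citet[Lemma~2]{garber2022}, who showed that, near an optimum with an eigengap, a projected gradient step onto the rank-$K$ projections agrees with the step onto their convex hull. We find a convex problem for which MuDySC has such an agreement at every feasible point. Convexifying an objective by a term that is constant on the feasible set is an old device in $0$--$1$ programming \citep{hammer1970}. Adding two first-order inequalities is the classical proof that projection onto a convex set is nonexpansive. Our inequality \eqref{eq:step} is a relative of the curvature lemma of \citet[Lemma~4.2]{vulei2013} and \citet{vu2013}. Finally, the expansion \eqref{eq:expand} and the eigenvalue bounds \eqref{eq:eig} are also used by \citet{huang2026}.

Section~\ref{sec:main} recalls the method and states the results, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:global} contains the whole proof of the main theorem. Appendices~\ref{app:sharp} and~\ref{app:local} treat the two additional results.

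\section{Spectral clustering for multilayer-dynamic networks}\label{sec:main}

We first write MuDySC in a compact notation and then turn to its convergence.

\subsection{Method}

Consider networks on $n$ common nodes, indexed by pairs $i=(m,t)$, where $m\in\{1,\dots,M\}$ is the layer and $t\in\{1,\dots,T\}$ is the time. Fix $1\le K<n$; for $K=n$ the problem below has only one feasible point. For a symmetric matrix $A$, let $\lambda_k(A)$ be its $k$th largest eigenvalue, and let $\Pi_K(A)$ be the orthogonal projection onto the span of its top $K$ eigenvectors. The data are the projections $U_i=\Pi_K(L_i)$, where $L_i$ is the normalized adjacency matrix of network $i$.

An \emph{array} $X=(X_i)$ consists of one real symmetric $n\times n$ matrix for each $i$. We put $\ip XY=\sum_i\operatorname{Tr}(X_iY_i)$ and $\|X\|^2=\ip XX$, and use the same brackets for single matrices. The symbol $I$ denotes both the identity matrix and the array of identity matrices. The feasible set $\cP$ consists of the arrays of rank-$K$ orthogonal projections.

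Let $w_{ij}=\alpha$ if $i$ and $j$ are consecutive times in one layer, let $w_{ij}=\beta/(M-1)$ if they are different layers at one time, and let $w_{ij}=0$ otherwise. Here $\alpha,\beta>0$. MuDySC seeks to solve
\begin{equation}\label{eq:obj}
\min_{X\in\cP}\;F(X),\qquad
F(X)=\sum_i\|U_i-X_i\|_F^2+\frac12\sum_{i,j}w_{ij}\|X_i-X_j\|_F^2 .
\end{equation}
Writing $(WX)_i=\sum_jw_{ij}X_j$, its iteration is
\begin{equation}\label{eq:iter}
X^{l+1}=G(X^l),\qquad G_i(X)=\Pi_K\bigl(H_i(X)\bigr),\qquad H(X)=U+WX .
\end{equation}
These are equations (1) and (2) of \citet{huang2026}, with $X_i$ in place of their $\overline U_{m,t}$.

Put $s=2\alpha+\beta$. The symmetric matrix $W=(w_{ij})$ has row sums $s_i\le s$. Its two parts come from paths on $T$ vertices and complete graphs on $M$ vertices, whose adjacency matrices have spectral norms $2\cos\frac{\pi}{T+1}$ and $M-1$. Hence every array $X$ satisfies
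\begin{equation}\label{eq:W}
2\|WX\|\le\rho\|X\|,\qquad \rho:=4\alpha\cos\frac{\pi}{T+1}+2\beta<2s .
\end{equation}

\subsection{Convergence analysis}

Since $1/(1+2\sqrt2)<1/2$, our first result contains Theorem~1 of \citet{huang2026}.

\begin{theorem}[Global convergence]\label{thm:global}
Let $2\alpha+\beta\le1/2$, so that $\rho<1$. Then \eqref{eq:obj} has a unique global minimizer $X^*$, and for every $X^0\in\cP$ the iterates \eqref{eq:iter} satisfy
\[
\|X^l-X^*\|\le\rho^{\,l}\,\|X^0-X^*\|,\qquad l\ge0 .
\]
\end{theorem}

\emph{Proof sketch of Theorem~\ref{thm:global}}: We choose a quadratic $f$ that equals $F$ on $\cP$ up to a constant, and minimize it over the convex set of arrays with $0\preceq X_i\preceq I$. The minimizer satisfies a first-order inequality. A check of signs shows that $G(X)$ satisfies an inequality of the same form. Their sum says that the iterates approach the minimizer, which therefore lies in $\cP$ and solves \eqref{eq:obj}. See Appendix~\ref{app:global}.

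\begin{remark}
Any array is mapped into $\cP$ by one step of \eqref{eq:iter}, so convergence also holds from infeasible starting arrays. The proof applies as well to PisCES, where $M=1$ and the terms in $\beta$ are absent, and gives the range $\alpha\le1/4$.
\end{remark}

\begin{remark}
Two of the three parameter pairs chosen by cross-validation in \citet[Appendix~C]{huang2026} are $(\alpha,\beta)=(0.14,0.05)$ and $(0.19,0.08)$. They give $s=0.33$ and $s=0.46$. Both lie outside the earlier range and are covered by Theorem~\ref{thm:global}.
\end{remark}

No larger constant works for all networks, even if the algorithm is started at the data.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $1/2<2\alpha+\beta<1$. For all large $T$ there is a multilayer-dynamic network with $n=4$, $K=2$ and $M=2$ such that $G(U)=U$, but $U$ is not even a local minimizer of \eqref{eq:obj}.
\end{proposition}

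Beyond $1/2$ one can still ask for convergence near a local minimizer $X^\dagger$ of \eqref{eq:obj}. Define
\[
\Delta^\dagger=\min_i\bigl\{\lambda_K(H_i(X^\dagger))-\lambda_{K+1}(H_i(X^\dagger))\bigr\},
\qquad d(X,Y)=\sum_i\|X_i-Y_i\|_F,
\]
and let $\mathcal B_r=\{X:d(X,X^\dagger)\le r\}$.

\begin{theorem}[Local convergence]\label{thm:local}
\textnormal{(a)} Suppose that $\Delta^\dagger>s$ and $0<r<(\Delta^\dagger-s)/(2s)$. Then $G(X^\dagger)=X^\dagger$, and $G$ is a contraction of $(\mathcal B_r,d)$ with coefficient $s/(\Delta^\dagger-2sr)<1$. Iterates started in $\mathcal B_r$ converge to $X^\dagger$.

\textnormal{(b)} Suppose that $\|U_i-X_i^\dagger\|_2\le\eta$ for all $i$, and $\|X_j^\dagger-X_i^\dagger\|_2\le\eta$ whenever $w_{ij}>0$. Then $\Delta^\dagger\ge\min_i\{(1+s_i)(1-2\eta)\}$, so part \textnormal{(a)} applies when this minimum exceeds $s$.
\end{theorem}

\begin{remark}
Theorem~2 of \citet{huang2026} requires $\Delta^\dagger>2\sqrt2\,s$ and $r<(\Delta^\dagger-2\sqrt2\,s)/(2s)$, and its coefficient is $2\sqrt2$ times ours. It thus follows from Theorem~\ref{thm:local}. The eigengap bound in part \textnormal{(b)} and its proof are theirs, and are included for completeness.
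\end{remark}

\section{Conclusion}\label{sec:conc}

We showed that for $2\alpha+\beta\le1/2$ the MuDySC iteration is a projected gradient method for a convex quadratic problem, and that this yields its global convergence in a few lines. The constant $1/2$ is optimal among bounds on $2\alpha+\beta$ that hold for all networks. A guarantee for stronger smoothing must use more information, such as the number of time points or the eigengap in Theorem~\ref{thm:local}.

\appendix
\setcounter{equation}{0}
\setcounter{remark}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theremark}{A\arabic{remark}}

\section*{Appendix}

Appendices~\ref{app:global}, \ref{app:sharp} and~\ref{app:local} prove Theorem~\ref{thm:global}, Proposition~\ref{prop:sharp} and Theorem~\ref{thm:local}, in that order. The first does not depend on the other two.

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

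A rank-$K$ projection has trace $K$ and squared Frobenius norm $K$. So $\|X+I\|$ is constant on $\cP$, and expanding the squares in \eqref{eq:obj} gives
\begin{equation}\label{eq:expand}
F(X)=\mathrm{const}-2\ip UX-\ip X{WX},\qquad X\in\cP .
\end{equation}
On $\cP$, therefore, $F$ differs by a constant from
\[
f(X)=\tfrac12\|X+I\|^2-2\ip UX-\ip X{WX}.
\]
Let $X^*$ be any minimizer of $f$ on the compact convex set $\cC=\{X:0\preceq X_i\preceq I\text{ for all }i\}$, which contains $\cP$. Since $-\nabla f(X)=2H(X)-I-X$, differentiating along the segment from $X^*$ to $Y$ gives
\begin{equation}\label{eq:opt}
\ip{2H(X^*)-I-X^*}{Y-X^*}\le0,\qquad Y\in\cC .
\end{equation}

We claim that for every $X\in\cP$ the update satisfies the similar inequality
\begin{equation}\label{eq:step}
\ip{2H(X)-I-G(X)}{Y-G(X)}\le0,\qquad Y\in\cC .
\end{equation}
Fix $i$, and let $H_i(X)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ with orthonormal eigenvectors $v_1,\dots,v_n$. As $s_i\le1/2$, we have $U_i\preceq H_i(X)\preceq U_i+\frac12I$. By counting dimensions, $\operatorname{span}(v_K,\dots,v_n)$ contains a unit vector in the range of $U_i$, and $\operatorname{span}(v_1,\dots,v_{K+1})$ contains one in its kernel. Evaluating the quadratic form of $H_i(X)$ at these two vectors gives
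\begin{equation}\label{eq:eig}
\lambda_K\ge1,\qquad\lambda_{K+1}\le\tfrac12 .
\end{equation}
Put $y_k=v_k^\top Y_iv_k\in[0,1]$. In the basis $(v_k)$, block $i$ contributes to \eqref{eq:step} the amount
\[
\sum_{k\le K}(2\lambda_k-2)(y_k-1)+\sum_{k>K}(2\lambda_k-1)\,y_k .
\]
Every term is nonpositive by \eqref{eq:eig}, which proves the claim.

Now take $Y=G(X)$ in \eqref{eq:opt}, take $Y=X^*$ in \eqref{eq:step}, and add. With the Cauchy--Schwarz inequality and \eqref{eq:W}, this gives
\[
\|G(X)-X^*\|^2\le2\ip{W(X-X^*)}{G(X)-X^*}\le\rho\,\|X-X^*\|\,\|G(X)-X^*\| .
\]
Hence $\|X^l-X^*\|\le\rho^{\,l}\|X^0-X^*\|\to0$. A sequence has only one limit, so $X^*$ is the only minimizer of $f$ on $\cC$. The iterates lie in the closed set $\cP$, so $X^*\in\cP$. Thus $X^*$ is the unique minimizer on $\cP$ of $f$, and hence of $F$. \hfill$\square$

\begin{remark}
Inequality \eqref{eq:step} says that $G(X)$ is the point of $\cC$ nearest to $2H(X)-I=X-\nabla f(X)$, and \eqref{eq:W} shows that $f$ is strongly convex. This is the sense in which \eqref{eq:iter} is projected gradient descent for a convex problem.
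\end{remark}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let network $(m,t)$ have the edges $\{1,2\},\{3,4\}$ if $m+t$ is even, and the edges $\{1,3\},\{2,4\}$ if $m+t$ is odd. In terms of the orthonormal vectors
\[
e=\tfrac12(1,1,1,1)^\top,\qquad u=\tfrac12(1,1,-1,-1)^\top,\qquad v=\tfrac12(1,-1,1,-1)^\top,
\]
the projection $U_i$ is $ee^\top+uu^\top$ in the even case and $ee^\top+vv^\top$ in the odd case. Indices with $w_{ij}>0$ have opposite parities. So in the even case
\[
H_i(U)=(1+s_i)ee^\top+uu^\top+s_ivv^\top,
\]
and in the odd case $u$ and $v$ are exchanged. Since $s_i<1$, we get $G(U)=U$.

Define $X(\theta)\in\cP$ by replacing $u$ with $u\cos\theta+v\sin\theta$ in the even blocks of $U$, and $v$ with $v\cos\theta+u\sin\theta$ in the odd blocks. Put $S=\frac12\sum_{i,j}w_{ij}=Ts-2\alpha$. For unit vectors, $\|xx^\top-yy^\top\|_F^2=2-2(x^\top y)^2$. Therefore
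\[
F(X(\theta))-F(U)=4T\sin^2\theta-2S\sin^22\theta=4\sin^2\theta\,\bigl(T-2S\cos^2\theta\bigr).
\]
If $T>4\alpha/(2s-1)$, then $2S>T$, and this is negative for all small $\theta\ne0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

We start with the fixed-point assertion in part (a), using a rotation as in \citet{huang2026}. Fix $i$ and put $A=H_i(X^\dagger)$. By \eqref{eq:expand} and $w_{ii}=0$, the matrix $X_i^\dagger$ locally maximizes $\ip A{\cdot}$ among rank-$K$ projections. Take unit vectors $u$ in its range and $v$ in its kernel. Rotating $u$ to $u\cos\theta+v\sin\theta$ changes this function by
\[
u^\top Av\,\sin2\theta+(v^\top Av-u^\top Au)\sin^2\theta .
\]
This is nonpositive for small $|\theta|$, so $u^\top Av=0$ and $v^\top Av\le u^\top Au$. Thus the range of $X_i^\dagger$ is invariant under $A$ and carries its $K$ largest eigenvalues. As $\Delta^\dagger>0$, it follows that $X_i^\dagger=\Pi_K(A)$.

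Next let $X,Y\in\mathcal B_r$ and $\delta=\Delta^\dagger-2sr>s$. We use Weyl's inequality $|\lambda_k(B)-\lambda_k(B')|\le\|B-B'\|_2$ for symmetric $B,B'$ \citep[Section~4.3]{horn2012}. Since $\|H_i(X)-H_i(X^\dagger)\|_2\le sr$, the eigenvalues $\lambda_k$ of $H_i(X)$ satisfy $\lambda_K-\lambda_{K+1}\ge\delta$. Put $P=G_i(X)$ and $Q=G_i(Y)$, and let $y_k\in[0,1]$ be the diagonal entries of $Q$ in an ordered orthonormal eigenbasis of $H_i(X)$. As in Appendix~\ref{app:global},
\[
\ip{H_i(X)-\lambda_{K+1}I-\delta P}{Q-P}
=\sum_{k\le K}(\lambda_k-\lambda_{K+1}-\delta)(y_k-1)+\sum_{k>K}(\lambda_k-\lambda_{K+1})y_k\le0 .
\]
The multiple of $I$ can be dropped because $\operatorname{Tr}P=\operatorname{Tr}Q$. Exchanging $X$ and $Y$ and adding gives $\delta\|P-Q\|_F^2\le\ip{H_i(X)-H_i(Y)}{P-Q}$, whence
\[
\delta\,\|G_i(X)-G_i(Y)\|_F\le\sum_jw_{ij}\|X_j-Y_j\|_F .
\]
Summing over $i$ yields $d(G(X),G(Y))\le(s/\delta)\,d(X,Y)$. The choice $Y=X^\dagger$ shows that the iterates stay in $\mathcal B_r$ and converge to $X^\dagger$.

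For part (b), the hypothesis gives
\[
\|H_i(X^\dagger)-(1+s_i)X_i^\dagger\|_2
=\Bigl\|U_i-X_i^\dagger+\sum_jw_{ij}(X_j^\dagger-X_i^\dagger)\Bigr\|_2\le(1+s_i)\eta .
\]
The matrix $(1+s_i)X_i^\dagger$ has $K$th eigengap $1+s_i$. By Weyl's inequality, that of $H_i(X^\dagger)$ is at least $(1+s_i)(1-2\eta)$. \hfill$\square$

\end{document}
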